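# Variable-Metric Simultaneous Perturbation for Tracking Convex Costs: Condition-Free Bounds and the Optimal Dimension Exponent Under a Doubling Condition

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how accurately the minimum of a drifting convex cost on $\mathbb R^d$ can be tracked from one noisy function value per time step. The costs are fixed in advance, have minimizers in a known ball, satisfy a known growth bound, and change by at most $b$ per step. The error is the expected excess cost of the estimate, and the measurement points are not charged. If the noise differences are at most $db$, a variable-metric simultaneous perturbation method attains error $d^{5/2}b$, up to logarithms, with no smoothness, strong convexity or condition number involved. Under a doubling condition, which holds for quadratics and norms of any conditioning, it attains $d^2b$ up to logarithms. We prove that the latter order is optimal: for large $d$ and a large enough growth bound, every algorithm has error at least of order $d^2b/\ln^2d$, even without noise. The upper bound also covers larger unknown-but-bounded noise and, for smooth costs, drift proportional to the gradient.**

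## I. INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA) [2] can follow a moving minimum using only function values corrupted by unknown-but-bounded noise [3]. Erofeeva, Granichin, Tursunova, Sergeenko and Jiang [1] added Nesterov momentum to it. Their model bounds the change of the cost values between consecutive measurements. This leads to a basic question: how small can any method make the tracking error when the values drift by $b$ per step?

Momentum does not remove the effect of conditioning. Even with gradients, its tracking bounds are polynomial in the condition number [4]. Without strong convexity, the recent accelerated bound has order $b^{2/3}$ [5]. Non-stationary bandit methods charge the measurement points and assume noise of constant size. Their average error has order $b^{1/3}$ [6], [7].

A fixed convex function can be minimized from about $d^2$ exact values, whatever its conditioning [8], [9]. This number is nearly optimal [10], [11]. One could restart a robust static method and treat all accumulated drift as adversarial error. For example, the method of [12] reaches accuracy $\varepsilon$ from about $d^{9/2}$ values with errors $\varepsilon/d$, which gives a tracking error of about $d^{11/2}b$. At high accuracy, polynomial methods cannot tolerate much larger adversarial errors [13]. This route therefore cannot be expected to go below $d^3b$.

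The static lower bounds do not transfer directly either. A hard function has to be introduced slowly, and the algorithm can study it in the meantime.

The contributions are as follows, with logarithms omitted.

- For arbitrary convex costs and noise differences at most $db$, we obtain error $d^{5/2}b$. The method minimizes to accuracy $\varepsilon$ while the cost drifts by nearly $\varepsilon$, rather than $\varepsilon/d$.
- If the costs also have doubling constant $p\le d$, the error is $\sqrt p\,d^2b$.
- We prove the lower bound $d^2b$ for $p=8$. It holds even for smooth, strongly convex costs whose condition number is polynomial in $d$.

Several ingredients come from earlier work. Randomization against bounded noise is taken from [3], and differencing a convex function near a random point from [9]. Centroid cuts with estimated gradients appear in [14]. The rank-one metric update is that of [17], and exponential weights restricted by ellipsoids appear in [18]. For a fixed function and large noise, [15], [16] have a better dependence on $d$ than our noise terms, which we do not claim to be optimal.

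Section II lists the tools and Section III states the problem. Section IV gives the assumptions, the algorithm and the theorems. Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

We write $\|x\|_A^2=x^{\mathrm T}Ax$. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$. Besides the Hoeffding, Azuma and Pinsker inequalities, we use three facts.

**(F1)** [19] Let $X$ be a real log-concave random variable with mean zero and variance $\tau^2>0$. Then $P(X\ge0)\le1-1/e$, its density is at most $1/\tau$, and $P(|X|>s\tau)\le e^{1-s}$.

**(F2)** [20] If $S$ is convex and symmetric and $P(\xi\in S)\ge0.9$, then $P(\xi\notin sS)\le3^{-s}$ for $s\ge1$.

**(F3)** [21] With probability at least $1-2e^{-s^2/2}$, all singular values of a standard Gaussian $n\times d$ matrix, $n\ge d$, are within $\sqrt d+s$ of $\sqrt n$.

## III. PROBLEM STATEMENT

### A. Non-stationary Zeroth-Order Optimization

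At time $t=1,2,\dots$ an algorithm chooses a measurement point $x_t\in\mathbb R^d$ and observes

$$y_t=f_t(x_t)+v_t+\chi_t .$$

Here $v_t$ is an unknown disturbance and $\chi_t$ is sampling noise, so $f_t$ may be a mean risk. The algorithm also reports an estimate $\hat\theta_t$. Both points may depend on earlier observations and on private randomness.

Let $e_t(x)=f_t(x)-\min f_t$. As in [1], performance is measured by $\mathbb E\,e_t(\hat\theta_t)$.

### B. Examples

The sharpest bound below depends on how fast the cost grows when the displacement from its minimizer $\theta$ is doubled.

The sensor network of [1] leads to quadratic costs. Every convex quadratic with a minimizer satisfies $e(\theta+2x)=4e(\theta+x)$, however degenerate its Hessian. For a norm of $x-\theta$ the factor is $2$, and for the $k$-th power of a norm it is $2^k$. Sums and maxima of such excess costs with a common minimizer have factor at most the largest of their factors.

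## IV. MAIN RESULT

The sequences $\{f_t\}$ and $\{v_t\}$ are fixed in advance. The constants below are known to the algorithm.

*Assumption 1.* Each $f_t$ is convex, has a minimizer $\theta_t$ with $\|\theta_t\|\le D$, and satisfies $e_t(x)\le G\exp(\|x\|/D)$.

*Assumption 2.* For all $t$ and $x$, $\;|f_{t+1}(x)-f_t(x)|\le b+\gamma e_t(x)$.

*Assumption 3.* $|v_{2k}-v_{2k-1}|\le\sigma$ and $|\chi_t|\le\sigma$. Given the past, the algorithm's random choices so far and $x_t$, the variable $\chi_t$ has mean zero.

*Assumption 4 (doubling).* For some $p\in[1,\infty]$ and all $t,x$,

$$e_t(\theta_t+2x)\le p\,\bigl(e_t(\theta_t+x)+d^2b\bigr).$$

The value $p=\infty$ means that no doubling condition is imposed. Put $q=\min\{p,d\}$.

### A. Variable-Metric Simultaneous Perturbation for Tracking

Rescale $x$ so that $D=1$, and fix an accuracy $\varepsilon\in(0,G]$. Let $C_0$ be a large absolute constant and $\eta$ a small one. Set

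$$\Lambda=\lceil C_0\ln(2d+G/\varepsilon)\rceil,\qquad \omega=\gamma+4b/\varepsilon,\qquad m=\max\{1,\lceil\Lambda^{44}d^2\sigma^2/\varepsilon^2\rceil\},$$

$$\delta^2=\Lambda^{11}\Bigl(d^2m\omega+\frac{d\sigma}{\varepsilon\sqrt m}\Bigr)+\frac1{d\Lambda^{11}},\qquad r=\frac{\delta}{d\Lambda^6},\qquad \rho=\frac r{2\Lambda},$$

$$n=d\Lambda^2,\qquad K=\lceil\Lambda^{16}q\delta^2\rceil,\qquad R=\Lambda^2\sqrt{qd}.$$

**Epochs.** An epoch starts with the incumbent $x^\circ=0$ and the level $E=G$. While $E>\varepsilon/4$, it runs a phase, which may replace $x^\circ$, and then multiplies $E$ by $0.9$. The last incumbent is reported as $\hat\theta_t$ throughout the next epoch.

**Comparisons.** To compare $x$ with $x'$, use $m$ consecutive pairs of time steps. For each pair, draw a fair sign $\Delta_k$ and measure at

$$x_{2k}=\tfrac12(x+x')+\tfrac12\Delta_k(x-x'),\qquad x_{2k-1}=\tfrac12(x+x')-\tfrac12\Delta_k(x-x').$$

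Let $Y(x,x')$ be the average of $\Delta_k(y_{2k}-y_{2k-1})/E$.

**Calls.** A call receives a point $\tilde x$, a matrix $A\succeq I$ and a number $\ell$. Write $x[w]=\tilde x+A^{-1/2}w$ and

$$F_s(\xi)=\frac{Y(x[s\xi],x[-s\xi])}{2s}.$$

The call draws $\Lambda^2$ directions $\xi_i$. It gives no output unless

$$\max_i\bigl\{Y(x[r\xi_i],\tilde x)+Y(x[-r\xi_i],\tilde x)\bigr\}\le\delta r\bigl(\ell+\max_i|F_r(\xi_i)|\bigr).\tag{1}$$

If (1) holds, the call starts from $\hat g=0$ and makes $\Lambda+1$ sweeps, each with fresh directions:

$$\hat g\leftarrow\hat g+\frac1n\sum_{i=1}^n\bigl(F_\rho(\xi_i)-\langle\hat g,\xi_i\rangle\bigr)\xi_i.\tag{2}$$

It outputs $A^{1/2}\hat g$.

**Phases.** Start with $A=I$, and let the weight $\pi$ be the indicator of $\{\|x\|\le2\}$. Run $d\Lambda^2$ rounds of the following steps.

1. Let $z$ and $\Sigma$ be the mean and covariance of the density proportional to $\pi$. Draw $u\sim\mathcal N(0,I/(d\Lambda))$, and discard the round if $\|u\|>2$. Set $\tilde x=z+A^{-1/2}u$ and $\ell=2+Y(\tilde x,x^\circ)$. If $\ell\le1.7$, end the phase with incumbent $\tilde x$.
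2. Make $K$ calls with $(\tilde x,A,\ell)$, and let $\tilde g$ be the average of their outputs. Accept the round if there are at least $K/2$ outputs and each has $A^{-1}$-norm at most $2(\|\tilde g\|_{A^{-1}}+\ell)$. Otherwise discard it.
3. In the $j$-th accepted round, set
$$N_j=\ell+\|\tilde g\|_{A^{-1}}+\|\tilde g\|_\Sigma,\qquad c_j=\tilde g/N_j,\qquad s_j(x)=\langle c_j,\tilde x-x\rangle .$$
Update $A\leftarrow A+c_jc_j^{\mathrm T}$ and
$$\pi(x)\leftarrow\pi(x)\,e^{\eta s_j(x)}\,\mathbf 1\Bigl\{s_j(x)\ge\frac{\ell}{5N_j}-\eta\Bigr\}\,\mathbf 1\Bigl\{\sum_{i\le j}s_i(x)^2\le\frac{R^2}{16}\Bigr\}.\tag{3}$$

If the rounds run out or $\int\pi=0$, keep $x^\circ$. All calls, rounds and phases are padded with idle measurements to their maximal lengths, so their starting times are deterministic.

*Remark.* Drift can bias a gradient estimate too much for it to define a valid cut for the cost at the start of the call. However, the estimate is unbiased for an average of smoothed gradients of the current costs, and that average does define a valid cut. Only the random error toward the minimizer matters. The metric $A$ keeps this error small.

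### B. Convergence Analysis

**Theorem 1.** There is an absolute constant $C_1$ with the following property. Let Assumptions 1–4 hold, let $0<\varepsilon\le G$, and put

$$T(\varepsilon)=\sqrt q\,d^2+q\,d^3\sigma/\varepsilon+q\,d^4\sigma^2/\varepsilon^2 .$$

If $(\gamma+b/\varepsilon)\,T(\varepsilon)\le\Lambda^{-C_1}$, then

$$\mathbb E\,e_t(\hat\theta_t)\le\varepsilon\qquad\text{for all }t\ge\Lambda^{C_1}T(\varepsilon).$$

Let $b>0$, and let $\tilde O$ hide powers of $\ln(2d+G/b)$. For $\gamma=0$, solving the condition for $\varepsilon$ gives the error

$$\tilde O\Bigl(\sqrt q\,d^2b+(q\,d^3\sigma b)^{1/2}+(q\,d^4\sigma^2b)^{1/3}\Bigr).\tag{4}$$

It tends to zero with $b$ at every noise level. For $\sigma\le db$ it is $\tilde O(\sqrt q\,d^2b)$, and hence at most $\tilde O(d^{5/2}b)$.

The next statement covers the pathwise form of the drift condition in [1, Assumption 3a].

**Corollary 1.** Let the $f_t$ be convex with $L$-Lipschitz gradients and $\|\theta_t\|\le D$. Suppose that $|f_{t+1}-f_t|\le a\|\nabla f_t\|+b$ with $b>0$, and that Assumptions 3 and 4 hold with $\sigma\le db$. Then the error $\tilde O(\sqrt q\,d^2b+q\,d^4La^2)$ is attainable, where $G=LD^2$.

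*Proof.* Smoothness gives Assumption 1. It also gives

$$a\|\nabla f_t\|\le a\sqrt{2Le_t}\le\gamma e_t+La^2/(2\gamma).$$

For $\varepsilon\ge\sqrt q\,d^2b$ we have $T(\varepsilon)\le3\sqrt q\,d^2$. Apply Theorem 1 with $b+La^2/(2\gamma)$ in place of $b$, taking $1/\gamma$ to be $\sqrt q\,d^2$ times a sufficiently large polylogarithmic factor. ∎

### C. Lower Bound

**Theorem 2.** There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $b>0$, $D>0$ and $G\ge d^3b$. For every randomized algorithm and every $t\ge3d^3$, some sequence satisfying Assumptions 1–4 with $\gamma=\sigma=0$ and $p=8$ has

$$\mathbb E\,e_t(\hat\theta_t)\ge c\,\frac{d^2b}{\ln^2d}.$$

The costs can be chosen $L$-smooth and $\mu$-strongly convex with $L/\mu\le d^C$.

Now let $\gamma=0$, $\sigma\le db$ and $d^3\le G/b\le d^{O(1)}$. For every fixed $p\in[8,\infty)$, the two theorems give

$$\inf_{\text{algorithms}}\ \limsup_{t\to\infty}\ \sup_{\text{instances}}\ \mathbb E\,e_t(\hat\theta_t)=d^2b\quad\text{up to powers of }\ln d .$$

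## V. CONCLUSIONS

Under bounded drift of the values and moderate noise, conditioning enters the attainable tracking error only through logarithms. For doubling convex costs, the optimal error is $d^2b$ up to logarithms. For arbitrary convex costs we place it between $d^2b$ and $d^{5/2}b$, and we have not closed this gap.

The results count measurements. The algorithm uses exact moments of log-concave densities, and the powers of $\Lambda$ are not optimized. We make no claim about numerical performance.

## APPENDIX

### A. Conventions for Theorem 1

The letter $C$ denotes absolute constants that may depend on $\eta$ but not on $C_0$. Put $H=5G/\varepsilon$. By the choice of $C_0$, the number $\Lambda$ exceeds any such constant, and each fixed power of $d\Lambda H$ occurring below is at most $e^{\Lambda/10}$.

An event is *negligible* if its conditional probability is $O(e^{-\Lambda})$. We exclude $(d\Lambda)^{O(1)}$ such events per epoch, of total probability at most $e^{-\Lambda/2}$. If a variable has second moment $(d\Lambda H)^{O(1)}$, setting it to zero on a negligible event changes its mean by at most $e^{-\Lambda/3}$.

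*Duration.* A call uses at most $2d\Lambda^3$ comparisons, and an epoch has at most $\Lambda$ phases. With $T=T(\varepsilon)$, the length $T_0$ of an epoch satisfies

$$T_0\le6d^2\Lambda^6Km\le\Lambda^{34}\bigl(d^2m+qd^4m^2\omega+qd^3\sqrt m\,\sigma/\varepsilon\bigr)\le\Lambda^{O(1)}T(1+\omega T).$$

For large $C_1$, the hypothesis of Theorem 1 therefore gives

$$T_0<\Lambda^{C_1}T,\qquad\omega T_0\le\Lambda^{-8},\qquad\delta\le\Lambda^{-5},\qquad d^2b\le\varepsilon/4.\tag{5}$$

*Drift.* Fix a level $E\ge\varepsilon/4$ and put $h_t=1+e_t/E$. Then $1\le h_t(x)\le He^{\|x\|}$. By convexity, subgradients at $x$ have norm at most $He^{\|x\|+1}$.

Assumption 2 gives $|f_{t+1}-f_t|\le E\omega h_t$. Hence $\min f_t$ changes by at most $E\omega$ per step, and $|h_{t+1}-h_t|\le2\omega h_t$. By (5),

$$|h_t-h_s|\le3\omega|t-s|\,h_s\qquad\text{for }|t-s|\le2T_0.\tag{6}$$

*Comparisons.* The conditional mean of $Y(x,x')$ is exactly the average of $h_t(x)-h_t(x')$ over its $2m$ time steps. The noise of each pair has conditional mean zero and size at most $3\sigma/E$.

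Let $s$ be the starting time of the call containing the comparison, or of the comparison itself if it defines $\ell$. By (6) and Azuma's inequality, outside a negligible event,

$$|Y(x,x')-h_s(x)+h_s(x')|\le\nu\,\bigl(h_s(x)+h_s(x')\bigr),\qquad\nu=\delta r/\Lambda.\tag{7}$$

Indeed, $16d\Lambda^3m\omega+12(\sigma/\varepsilon)\sqrt{2\Lambda/m}\le\delta^2/(d\Lambda^7)=\nu$.

### B. Gradient Estimates

Fix a round and a time $s$, and put

$$\varphi(w)=h_s(z+A^{-1/2}w),\qquad g=\nabla\varphi(u),\qquad M=\|g\|+\varphi(u),$$

$$B(w)=\varphi(u+w)+\varphi(u-w)-2\varphi(u).$$

The gradient exists almost surely. The function $B$ is even and convex, and

$$0\le\varphi(u+w)-\varphi(u)-\langle g,w\rangle\le B(w).\tag{8}$$

Call $u$ *$(\tau,\beta)$-flat* if $P_\xi\{B(\tau\xi)\le\beta\tau M\}\ge0.9$. In that case (F2) gives

$$B(\tau\xi/\Lambda)\le\beta\tau M\quad\text{outside a negligible event}.\tag{9}$$

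**Lemma 1 (Random points are flat).** If $0<\beta\le1$ and $0<\tau\le\beta/(d\Lambda^3)$, then $u$ is $(\tau,\beta)$-flat with probability at least $0.95$.

*Proof.* Outside a negligible event, $\|u\|\le2$ and $\|\xi\|\le2\sqrt{d\Lambda}$. Fix such a $\xi$, write $u=u_\perp+\lambda\xi$ with $u_\perp\perp\xi$, and fix $u_\perp$. The density of $\lambda$ is at most $2d\Lambda$.

Let $Q(\lambda)$ be the right derivative of $\lambda\mapsto\varphi(u_\perp+\lambda\xi)$. Put

$$\Psi=\operatorname{sign}(Q)\ln(1+|Q|),\qquad Z=\Psi(\lambda+\tau)-\Psi(\lambda-\tau).$$

The function $\Psi$ is nondecreasing. On the part of the line inside the ball of radius $3$, it increases by at most $\Lambda$. Integration over $\lambda$ gives

$$\mathbb E\bigl[Z\,\mathbf 1\{\|u\|\le2\}\bigr]\le4d\Lambda^2\tau\le4\beta/\Lambda .$$

If $Z\le\beta/9$, then

$$B(\tau\xi)/\tau\le Q(\lambda+\tau)-Q(\lambda-\tau)\le3Z\,(1+|\langle g,\xi\rangle|).$$

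The right side is at most $\beta M$ when $|\langle g,\xi\rangle|\le3\|g\|$. Hence

$$P\{B(\tau\xi)>\beta\tau M\}\le0.003+36/\Lambda+O(e^{-\Lambda})\le0.005 .$$

Markov's inequality over $u$ finishes the proof. ∎

**Lemma 2 (One call).** Let $s$ be the starting time of a call, and suppose $\varphi(u)/2\le\ell\le2\varphi(u)$. Outside a negligible event:

(a) if $u$ is $(\Lambda r,\delta/(4\Lambda))$-flat, then (1) holds;

(b) if (1) holds, then $u$ is $(r,4\Lambda\delta)$-flat;

(c) if (1) holds, the last two iterates of (2) satisfy $\|\hat g-g\|\le3\Lambda^3\delta M$.

*Proof.* By (7) and (8), for $\tau\in\{r,\rho\}$,

$$|F_\tau(\xi)-\langle g,\xi\rangle|\le\bigl(B(\tau\xi)+\nu\varphi(u)\bigr)/\tau.\tag{10}$$

Put $B^*=\max_iB(r\xi_i)$ and $S=\ell+\max_i|F_r(\xi_i)|$. The left side of (1) is within $\nu(B^*+4\varphi(u))$ of $B^*$. Outside a negligible event,

$$\|g\|\le\max_i|\langle g,\xi_i\rangle|\le\Lambda\|g\|,$$

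and $B^*$ is at least the $0.9$-quantile of $B(r\xi)$.

(a) By (9), $B^*\le\delta rM/4$. The left side of (1) is then at most $\delta rM/3$, while (10) gives $S\ge M/3$.

(b) Condition (1) gives $B^*\le2\delta rS$. By (10), $S\le3\varphi(u)+\Lambda\|g\|+2\delta S$. Thus $S\le2\Lambda M$ and $B^*\le4\Lambda\delta rM$.

(c) By (b) and (9), a fresh direction satisfies

$$B(2\rho\xi)\le8\Lambda^2\delta\rho M\tag{11}$$

outside a negligible event. By (10), the errors $\epsilon_i=F_\rho(\xi_i)-\langle g,\xi_i\rangle$ then satisfy $|\epsilon_i|\le\Lambda^3\delta M$.

A sweep replaces $\hat g-g$ by

$$\Bigl(I-\frac1n\sum_i\xi_i\xi_i^{\mathrm T}\Bigr)(\hat g-g)+\frac1n\sum_i\epsilon_i\xi_i .$$

By (F3), this has norm at most $\frac12\|\hat g-g\|+\frac54\Lambda^3\delta M$. The claim follows because $2^{-\Lambda}\le\Lambda^3\delta/2$. ∎

From now on, $h$ is the function $h_t$ at the start of the phase, and $\theta$ is the corresponding minimizer $\theta_t$. Suppose $h(x^\circ)\le2$. By (5)–(7), all $h_t$ in the phase are within a factor $1\pm0.001$ of $h$, and

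$$|\ell-2-h(\tilde x)+h(x^\circ)|\le0.006\,h(\tilde x).\tag{12}$$

If also $h(x^\circ)>1.8$ and $\ell>1.7$, then throughout the phase

$$h_t(\tilde x)/2\le\ell\le2h_t(\tilde x),\qquad h_t(\tilde x)-h_t(\theta)\ge\ell/5.\tag{13}$$

**Lemma 3 (One round).** Suppose $1.8<h(x^\circ)\le2$, and condition on the earlier rounds.

(a) With probability at least $3/4$, the round ends the phase or is accepted.

(b) Outside a negligible event, an accepted round with normalizer $N$ admits a vector $\bar g$ such that $\|\bar g\|\le CH$ and

$$\ell/5-CN/\Lambda\le\langle\bar g,\tilde x-\theta\rangle\le CpN,\tag{14}$$

$$|\langle\tilde g-\bar g,\zeta\rangle|\le\frac{N\|\zeta\|_A}{\Lambda R}.\tag{15}$$

Here $\zeta$ ranges over $\tilde x-\theta$ and the coordinate vectors.

*Proof.* (a) The costs at the starting times of the calls do not depend on $u$. By Lemmas 1 and 2(a), each call is made and fails with probability at most $0.05+O(\Lambda^2e^{-\Lambda})$. So more than half of the calls fail with probability at most $0.11$.

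Let $g,M,B$ refer to the start of the round, and put $\tau=1/(d\Lambda^4)$. With probability at least $0.95$, the point $u$ is $(\tau,1/\Lambda)$-flat. Assume that it is. By (5) and (6), the relative drift during the round is at most $\tau/\Lambda$.

Let $g'$ be the gradient at $u$, in the same coordinates, at another time in the round. For a set of $\xi$ of probability at least $0.8$, we have $B(\tau\xi)\le\tau M/\Lambda$ and $\varphi(u\pm\tau\xi)\le2M$. For these $\xi$, convexity and (8) give

$$\tau|\langle g'-g,\xi\rangle|\le B(\tau\xi)+3\tau M/\Lambda\le4\tau M/\Lambda .$$

Hence $\|g'-g\|\le4M/\Lambda$. By Lemma 2(c), every final iterate $\hat g$ is within $5M/\Lambda$ of $g$. Since $M\le\|g\|+2\ell$, the norm condition in step 2 holds. This proves (a).

(b) Now let $M$ refer to the individual call. In an accepted round, step 2 and Lemma 2(c) give $M\le5N$ for every call with an output.

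Condition on the past before the last sweep of such a call. By Gaussian integration by parts and the exact mean of $Y$, the expected output is the time average of

$$\mathbb E_\xi\nabla h_t(x'),\qquad x'=x[\rho\xi],$$

over that sweep. Let $\bar g$ be the average of these conditional expectations over the calls with outputs. Then $\|\bar g\|\le CH$.

By (6), (8) and (11), outside a negligible event the three values $h_t(\tilde x)$, $h_t(x')$ and $h_t(x[2\rho\xi])$ differ by at most $M/\Lambda$. Convexity then gives $|\langle\nabla h_t(x'),x'-\tilde x\rangle|\le M/\Lambda$. Moreover,

$$h_t(x')-h_t(\theta)\le\langle\nabla h_t(x'),x'-\theta\rangle\le h_t(2x'-\theta)\le3p\,h_t(x').$$

The last inequality uses Assumption 4 at the start of the phase, together with (5) and (6). Taking expectations and using (13) proves (14).

For (15), consider the summands of the last sweeps,

$$X_i=\bigl(F_\rho(\xi_i)-\langle\hat g,\xi_i\rangle\bigr)\langle\xi_i,A^{1/2}\zeta\rangle .$$

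Retain the calls in which $u$ is $(r,4\Lambda\delta)$-flat and the bound of Lemma 2(c) holds before the last sweep. This selection is determined before that sweep. Outside a negligible event it includes all calls with outputs.

In a retained call, $|X_i|\le8\Lambda^4\delta M\|\zeta\|_A$ outside a negligible event. Truncating at this level changes the conditional mean by at most $e^{-\Lambda/3}\|\zeta\|_A$.

For each dyadic $M_0\in[1,CH]$, apply Azuma's inequality to the centered truncated summands of the retained calls with $M\le M_0$. Take a union bound over $M_0$. In an accepted round, some $M_0\le10N$ covers all the calls, and at least $nK/2$ summands are averaged. Thus

$$|\langle\tilde g-\bar g,\zeta\rangle|\le\Bigl(\frac{C\Lambda^{9/2}\delta N}{\sqrt{nK}}+e^{-\Lambda/3}\Bigr)\|\zeta\|_A .$$

The definitions of $n$, $K$ and $R$ give (15). ∎

### C. Proof of Theorem 1

**Lemma 4 (One phase).** Suppose the incumbent has excess cost at most $E$ at the start of a phase. Outside the excluded events, the incumbent at its end has excess cost at most $0.9E$.

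*Proof.* If step 1 ends the phase, then (12) gives $h(\tilde x)\le1.72$. If $x^\circ$ is kept and $h(x^\circ)\le1.8$, the claim also holds, by (6). It remains to assume $h(x^\circ)>1.8$ and show that step 1 ends the phase.

*Size of the metric.* By (15) for the coordinate vectors,

$$\|c_j\|^2\le CH^2+2\operatorname{tr}A/(\Lambda R)^2 .$$

There are at most $d\Lambda^2$ rounds, so $\operatorname{tr}A\le CH^2d\Lambda^2\le e^\Lambda$ throughout. In particular, $\|c_j\|\le e^{\Lambda/2}$.

A round with $\|c_j\|_{A^{-1}}>\eta$ multiplies $\det A$ by at least $1+\eta^2$. Hence there are at most $Cd\Lambda$ such rounds.

*Loss of mass.* Under the density proportional to $\pi$, write $s_j=\langle c_j,\tilde x-z\rangle+X$. The variable $X$ is centered and log-concave, with standard deviation $\|c_j\|_\Sigma$. We also have

$$|\langle c_j,\tilde x-z\rangle|\le2\|c_j\|_{A^{-1}},\qquad \ell/N_j+\|c_j\|_{A^{-1}}+\|c_j\|_\Sigma=1 .$$

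By (F1), $\mathbb E|e^{\eta s_j}-1|\le C'\eta$ with $C'$ independent of $\eta$. Thus (3), even without its last indicator, multiplies the mass by at most

$$P\{s_j\ge\ell/(5N_j)-\eta\}+C'\eta\le2 .$$

Suppose $\|c_j\|_{A^{-1}}\le\eta$. The event in this bound then implies $X\ge\ell/(5N_j)-3\eta$. It is empty if $c_j=0$. Otherwise there are two cases:

- If $\ell/N_j\ge15\eta$, its probability is at most $1-1/e$.
- If $\ell/N_j<15\eta$, then $\|c_j\|_\Sigma\ge1/2$, and its probability is at most $1-1/e+6\eta$.

For small $\eta$, such a round therefore multiplies the mass by at most $3/4$. After $j$ accepted rounds, the mass relative to its initial value is at most

$$e^{Cd\Lambda-j/4}.\tag{16}$$

This holds whether or not the latest ellipsoidal indicator has been applied.

*Survival of the minimizer.* Let $U$ be the ball of radius $e^{-\Lambda}$ around $\theta$. On $U$, each $s_i$ is within $e^{-\Lambda/2}$ of $s_i(\theta)$. We prove by induction that $\pi>0$ on $U$.

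Suppose this holds before the $j$-th accepted round. Both $\theta$ and $z$ satisfy the convex constraint $\sum_{i<j}s_i^2\le R^2/16$. Hence

$$\|\theta-z\|_A^2=\|\theta-z\|^2+\sum_{i<j}\bigl(s_i(\theta)-s_i(z)\bigr)^2\le9+R^2/4 .$$

So $\|\tilde x-\theta\|_A\le R$, and (14) and (15) give

$$\ell/(5N_j)-C/\Lambda\le s_j(\theta)\le Cp.\tag{17}$$

The first indicator in (3) therefore equals one on $U$. Before the second indicator is applied, the relative mass of $U$ is at least

$$(e^{-\Lambda}/2)^d\exp\Bigl(\eta\sum_{i\le j}s_i(\theta)-1\Bigr).$$

Comparison with (16) gives $\eta\sum_{i\le j}s_i(\theta)\le Cd\Lambda-j/4$. Since $s_i(\theta)\ge-C/\Lambda$, we obtain

$$j\le Cd\Lambda,\qquad\sum_{i\le j}|s_i(\theta)|\le Cd\Lambda.\tag{18}$$

Combining (17) and (18),

$$\sum_{i\le j}s_i(\theta)^2\le Cd\Lambda\min\{p,d\Lambda\}\le Cqd\Lambda^2 .$$

As $R^2=qd\Lambda^4$, the second indicator also equals one on $U$. This completes the induction.

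Thus the mass stays positive, and at most $Cd\Lambda$ rounds are accepted. By Lemma 3(a) and Azuma's inequality, outside a negligible event either step 1 ends the phase or at least $d\Lambda^2/2$ rounds are accepted. The second alternative contradicts (18). ∎

By Assumption 1, $e_t(0)\le G$. Apply Lemma 4 to each phase in turn. With probability at least $1-e^{-\Lambda/2}$, the epoch ends with excess cost at most $\varepsilon/4$. By (6) with $E=\varepsilon/4$, the excess cost of that point stays below $\varepsilon/2$ during the next epoch.

The reported point always has norm at most $4$. The remaining event therefore contributes at most $e^{4-\Lambda/2}G\le\varepsilon/2$ to the expectation. Together with (5), this proves Theorem 1. ∎

### D. Proof of Theorem 2

Maxima of linear functions also underlie the static bound of [10]. Here we first introduce many hard functions, more than the algorithm has time to learn. We then expose one of them by a small change of its height.

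Let $d$ be large, and redefine

$$n=\Bigl\lfloor\frac d{60\ln d}\Bigr\rfloor,\qquad N=\Bigl\lfloor\frac{nd}{10^4\ln d}\Bigr\rfloor,\qquad\alpha=\frac1{\sqrt n},\qquad b_0=\frac{4\alpha}N,\qquad N_0=\Bigl\lceil\frac6{\alpha b_0}\Bigr\rceil\le2d^3 .$$

*Construction.* Draw the following independently:

- vectors $w_{ik}$ uniform on $\{\pm d^{-1/2}\}^d$, for $i\le d^4$ and $k\le n$;
- an index $J$ uniform on $\{1,\dots,d^4\}$;
- numbers $U^\pm_{iks}$ uniform on $[0,b_0/2]$, for every time $s$.

Define

$$f_s(x)=-2\alpha+\max\Bigl\{\alpha\|x\|^2,\ \max_{i,k,\pm}\bigl(\pm\lambda_s\langle w_{ik},x\rangle+U^\pm_{iks}+a^\pm_{is}\bigr)\Bigr\}.$$

Until time $t-N-N_0$, all $\lambda_s$ and $a^\pm_{is}$ are zero. During the next $N_0$ steps, $\lambda_s$ rises linearly to $1$. During the last $N$ steps, $a^+_{Js}$ rises linearly to $2\alpha$. The other offsets remain zero. After time $t$, the values of $\lambda_s$ and the offsets stay fixed.

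*Admissibility.* The quadratic term is the maximum whenever $\|x\|\ge3/\alpha$. It follows that $|f_{s+1}-f_s|\le b_0$. Put

$$V_s(x)=\max\Bigl\{\alpha\|x\|^2,\ \lambda_s\max_{i,k}|\langle w_{ik},x\rangle|\Bigr\}.$$

Then $V_s-2\alpha\le f_s\le V_s+b_0$. Hence $V_s(\theta_s)\le3\alpha$, and Assumption 1 holds with $D=2$ and an absolute constant $G$.

Since $V_s(2x-\theta_s)\le8V_s(x)+2V_s(\theta_s)$, we have $e_s(2x-\theta_s)\le8e_s(x)+C\alpha$. As $C\alpha\le d^2b_0$, Assumption 4 holds with $p=8$.

*The minimum at time $t$.* Let $S=\sum_kw_{Jk}$. By Hoeffding's inequality, with probability at least $1-2d^5e^{-d/(8n)}\ge1-d^{-2}$,

$$|\langle w_{ik},S\rangle-\mathbf 1\{i=J\}|\le1/2\qquad\text{for all }i,k.$$

On this event the point $-\alpha S/2$ has norm at most $1$ and value at most $-\alpha/4+b_0/2$. In every case $f_t(0)\le b_0/2$. Therefore

$$\mathbb E\min f_t\le-(1-d^{-2})\alpha/4+b_0/2.\tag{19}$$

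*Information.* Observations up to time $t-N-N_0$ are independent of the $w_{ik}$, of $J$, and of the later variables $U^\pm_{iks}$. Regard them as part of the algorithm's randomness, and fix that randomness. With each later value, also reveal which term attains the maximum. Let $\mathcal T$ be the resulting transcript.

Each answer carries at most $9\ln d$ nats about the vectors, conditionally on the past and $J$. For $\|x\|\ge3/\alpha$ the answer is known in advance. Otherwise, use a reference distribution that chooses a term uniformly and gives a linear term a uniform value in $[-4/\alpha,4/\alpha]$. The quadratic term is given its known value. Given the vectors, the density of the answer on each linear term is at most $2/b_0$. The divergence from the reference distribution is thus at most

$$\ln\frac{16(2d^4n+1)}{\alpha b_0}\le9\ln d .$$

The first $N_0$ answers do not depend on $J$, and the blocks $W_i=(w_{ik})_k$ are independent. These answers therefore carry at most $9N_0\ln d/d^4\le1$ nat about $W_J$, on average over $J$. Hence

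$$I(W_J;\mathcal T\mid J)\le1+9N\ln d\le nd/1024.\tag{20}$$

The likelihood of an answer is a product of densities and distribution functions of the independent variables $U^\pm_{iks}$. Each factor involves only one vector $w_{ik}$. So the vectors remain independent given $(\mathcal T,J)$.

Put $m_k=\mathbb E[w_{Jk}\mid\mathcal T,J]$. For $k\ne l$, conditional independence gives

$$\mathbb E\langle m_k,m_l\rangle=\mathbb E\langle w_{Jk},w_{Jl}\rangle=0 .$$

Apply Pinsker's inequality to each of the $nd$ independent signs in $W_J$. By (20),

$$\mathbb E\Bigl\|\sum_km_k\Bigr\|^2=\sum_k\mathbb E\|m_k\|^2\le\frac2d\,I(W_J;\mathcal T\mid J)\le\frac n{512}.$$

We have $f_t(x)\ge\langle S,x\rangle/n$ everywhere, and $f_t(x)\ge0$ for $\|x\|>\sqrt2$. Thus

$$\mathbb Ef_t(\hat\theta_t)\ge\frac1n\,\mathbb E\Bigl[\langle S,\hat\theta_t\rangle\,\mathbf 1\{\|\hat\theta_t\|\le\sqrt2\}\Bigr]\ge-\frac\alpha{16}.\tag{21}$$

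By (19) and (21), the expected error is at least $\alpha/6$.

*Smoothing.* The function $\psi_s=f_s-\alpha\|\cdot\|^2$ is $7$-Lipschitz. Let $\bar\psi_s$ be its average over balls of radius $d^{-10}$, and put

$$\bar f_s=\bar\psi_s+1.01\,\alpha\|\cdot\|^2+o_s,$$

where the $o_s$ are independent and uniform on $[0,b_0]$.

These costs are $(\alpha/50)$-strongly convex and $Cd^{11}$-smooth, and they drift by at most $2b_0$. Assumptions 1 and 4 follow as before, with $V_s+\alpha\|\cdot\|^2/100$ in place of $V_s$.

An observation of $\bar f_s$ is within total variation distance $7d^{-10}/b_0$ of an observation of $f_s+\alpha\|\cdot\|^2/100+o_s$. The latter can be simulated from $f_s$. Over $N_0+N$ steps the total distance is at most $d^{-4}$, so the middle expression in (21) changes by at most $3d^{-4}$.

Apart from the offset $o_t$, smoothing lowers no value by more than $7d^{-10}$, and it raises the bound (19) by at most $\alpha/100+7d^{-10}$. The expected error is therefore at least

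$$\alpha/8=Nb_0/32\ge c\,d^2b_0/\ln^2d .$$

Some realization of the sequence attains this average. Multiply it by $b/(2b_0)$ and rescale $x$ to obtain the prescribed $b$ and $D$. Its growth constant is at most $Cb/b_0\le d^3b\le G$. ∎
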